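\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Po}{P_{\Omega}}
\newcommand{\Pt}{\mathcal{P}_{T}}

\begin{document}

\title{A Short Proof of Universal Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The universal recovery theorem of Bhojanapalli and Jain states that the edges of one expander of degree $d\geq 36C^2\mu_0^2r^2$ suffice for nuclear norm minimization to recover every rank-$r$ matrix that satisfies two incoherence conditions. Its original proof runs a golfing scheme and depends on a lemma that is false, and the published correction needs an additional hypothesis. We give a short elementary proof of the theorem as stated, with the same constants and for rectangular matrices. We first show that the hypotheses leave only two possibilities: more than half of the entries are observed, or the rank is one. In the first case recovery follows from two scalar inequalities, and in the second from a Hall-type condition and $x+1/x\geq 2$.
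\end{abstract}

\section{Introduction}
This paper is about recovering a low-rank matrix $M$ from its entries on an index set $\Omega$ that is fixed in advance. Most guarantees for this problem hold for one matrix and a random $\Omega$. A {\em universal} guarantee asks a single $\Omega$ to work for all suitably incoherent matrices.

\citet[Theorem 4.2]{BJ} stated such a guarantee for nuclear norm minimization, with $\Omega$ the edge set of a bipartite graph that has a large spectral gap. Their argument combines a near-isometry on the tangent space, an optimality criterion for approximate dual certificates, and an iterative construction of a certificate. Its longest step is the proof that the iterates stay incoherent, and that step is incorrect (Claim~\ref{cl:gap}). \citet{BV} reported a gap in the argument and proved recovery under a further hypothesis. We know of no earlier complete proof of the theorem as stated.

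We prove the full theorem without any of these steps. The starting point is that for rank at least two, the stronger incoherence assumption $A2$ can hold only if more than half of the entries are observed. At that density the centered sampling matrix has entries in $[-1,1]$. Two scalar inequalities then give a single estimate, which shows at once that an exact certificate exists, that it is small, and that the optimum is unique.

Next, for rank one we need no certificate. We factor a competing solution and compare the row lengths of its two factors, using the expansion of the graph. This forces the competitor to equal $M$.

{\bf Notation}: $A^i$ is the $i$-th row of $A$, written as a column vector, and $A_k$ is its $k$-th column. We put $\|A\|_{2,\infty}=\max_i\|A^i\|$. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. The entrywise product is $A\circ B$, the trace inner product is $\ip{A}{B}$, and $\one$ is a vector of ones.

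{\bf Paper Organization}: Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:formulation} lists the assumptions. The theorem is stated in Section~\ref{sec:results}, discussed in Section~\ref{sec:discussion} and proved in Section~\ref{sec:proof}, with the short proofs of the lemmas in Appendix~\ref{app:lemmas}. The proof does not use Section~\ref{sec:discussion} or the other appendices.

\section{Related work}\label{sec:related}
{\bf Matrix completion}: \citet{CR} proved exact recovery from random samples by means of a least-squares dual certificate. The golfing scheme of \citet{Gross} and \citet{Recht} replaced it by an approximate certificate, and \citet{Chen} sharpened the analysis by tracking row and column norms. The optimal order for random sampling was obtained recently by \citet{Hariri} and \citet{Yan}. In the dense case we use the certificate of Cand\`es and Recht, with their subgradient argument, and we track row and column norms as Chen does.

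{\bf Other sampling schemes}: \citet{CSPW}, \citet{HKZ} and \citet{CJSC} allow adversarial errors or erasures, up to $O(n/(\mu_0r))$ per row and column in the best of these results. We borrow from this line of work the device of bounding an exact certificate by a closed system of inequalities in two norms. Irregular deterministic patterns are studied by \citet{LMSH}. For rank one, \citet{CD} obtain deterministic recovery from a stronger semidefinite relaxation than the nuclear norm.

{\bf Universality}: Apart from \citet{BJ}, the closest work is that of \citet{BV}. In the notation of Section~\ref{sec:formulation}, they prove recovery when $\delta_d+\alpha<1$ and the fraction $p$ of observed entries satisfies
\[
p>\frac{r(\delta_d^2+\alpha^2)}{(1-\delta_d-\alpha)(1-\alpha^2)}.
\]
At $\delta_d=\alpha=1/6$ this reads $p>3r/35$. It therefore excludes sparse graphs and all ranks $r\geq12$, and does not imply Theorem~\ref{thm:main}. Both papers use the calculation in our Lemma~\ref{lem:schur}, a classical bound on entrywise products that goes back to \citet{Schur}.

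\section{Problem Definition \& Assumptions}\label{sec:formulation}
Let $M\in\R^{n_1\times n_2}$, $n_1\geq n_2$, have rank $r\geq1$ and thin SVD $M=U\Sigma V^T$. Let $G$ be the $0/1$ indicator matrix of $\Omega$, viewed as the biadjacency matrix of a bipartite graph. We observe $\Po(M)=G\circ M$. The assumptions are those of \citet{BJ}, with $d$ and $d'=dn_2/n_1$ positive integers.

{\bf Assumptions on $G/\Omega$}:
\begin{itemize}
\item {\bf G1}\quad $\one/\sqrt{n_1}$ and $\one/\sqrt{n_2}$ form a top pair of singular vectors of $G$.
\item {\bf G2}\quad $\sigma_1(G)\geq d$ and $\sigma_2(G)\leq C\sqrt d$.
\end{itemize}
Bhojanapalli and Jain take $\sigma_1(G)=d$ and $|\Omega|=n_1d$. These two conventions agree only when $n_1=n_2$, and writing $\sigma_1(G)\geq d$ covers both.

{\bf Incoherence assumptions}: Put $\rho_1=\sqrt{\mu_0r/n_1}$ and $\rho_2=\sqrt{\mu_0r/n_2}$.
\begin{itemize}
\item {\bf A1}\quad $\|U\|_{2,\infty}\leq\rho_1$ and $\|V\|_{2,\infty}\leq\rho_2$.
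\item {\bf A2}\quad For all $S\subseteq[n_1]$ with $|S|=d$ and all $S'\subseteq[n_2]$ with $|S'|=d'$,
\begin{equation}\label{eq:A2}
\Big\|\frac{n_1}{|S|}\sum_{k\in S}U^k(U^k)^T-I\Big\|\leq\delta_d,\qquad
\Big\|\frac{n_2}{|S'|}\sum_{k\in S'}V^k(V^k)^T-I\Big\|\leq\delta_d.
\end{equation}
\end{itemize}
By averaging over subsets, \eqref{eq:A2} also holds whenever $|S|\geq d$ and $|S'|\geq d'$.

Define the sampling density and the centered sampling matrix by
\[
p=\frac{|\Omega|}{n_1n_2},\qquad E=\one\one^T-\frac1pG.
\]
By $G1$ we have $\sigma_1(G)=p\sqrt{n_1n_2}$ and $\|E\|=\sigma_2(G)/p$. Hence
\begin{equation}\label{eq:alpha}
\alpha:=\rho_1\rho_2\|E\|=\mu_0r\,\frac{\sigma_2(G)}{\sigma_1(G)}\leq\frac{C\mu_0r}{\sqrt d}.
\end{equation}
Also, every column of $G$ has $pn_1\geq d$ ones and every row has $pn_2\geq d'$ ones. So \eqref{eq:A2} applies to the neighborhoods in the graph, and for all $i,j$,
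\begin{equation}\label{eq:local}
\Big\|\sum_kE_{kj}U^k(U^k)^T\Big\|\leq\delta_d,\qquad
\Big\|\sum_kE_{ik}V^k(V^k)^T\Big\|\leq\delta_d.
\end{equation}

\section{Main Results}\label{sec:results}
The recovery method is the convex program
\begin{equation}\label{eq:nnm}
\min\ \|X\|_*\quad\text{subject to}\quad\Po(X)=\Po(M).
\end{equation}

\begin{theorem}[stated by {\citealp[Theorem 4.2]{BJ}}]\label{thm:main}
Suppose that $G1$, $G2$, $A1$ and $A2$ hold, with $\delta_d\leq\frac16$ and $d\geq36C^2\mu_0^2r^2$. Then \eqref{eq:nnm} has $M$ as its only minimizer.
\end{theorem}

The spectral bound and the condition on $d$ enter the proof only through $\alpha\leq\frac16$. So the theorem holds for any biregular graph with $\mu_0r\,\sigma_2(G)/\sigma_1(G)\leq\frac16$, when the set sizes in $A2$ are the two degrees.

\section{Discussion}\label{sec:discussion}
We comment here on the original argument and on the role of $A2$.

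The golfing scheme of \citet{BJ} is controlled by their Lemma 7.3 (in the arXiv numbering). Take $n_1=n_2=n$, a $d$-regular graph satisfying $G1$ and $G2$, and $M=uu^T$ with $u=\one/\sqrt n$, so that $\mu_0=r=1$ and $\delta_d=0$. Let $Z=ux^T$ with all $|x_j|\leq1/\sqrt n$, and let $\Pt$ be as in \eqref{eq:pt}. Their lemma asserts that the entries of $\tilde Z=Z-\frac nd\Pt\Po(Z)$ are at most $C/(n\sqrt d)$ in absolute value.

\begin{claim}\label{cl:gap}
For a suitable such $x$, the matrix $\tilde Z$ has an entry of absolute value $(1-d/n)/n$.
\end{claim}

Thus the lemma fails whenever $36C^2\leq d<5n/6$, for instance on large Ramanujan graphs of a fixed degree $d\geq144$.

Assumption $A2$ is stronger than it looks. By Lemma~\ref{lem:dichotomy}, it forces $d>n_1/2$ when $r\geq2$ and $\delta_d\leq\frac16$. So Theorem~\ref{thm:main}, however it is proved, applies to sparse sampling only in rank one. It is natural to weaken $A2$ to its consequence \eqref{eq:local}, which involves only the neighborhoods in the graph. Lemma~\ref{lem:dichotomy} is the one place where we use more than \eqref{eq:local}, and the same proof gives the following extension.

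\begin{claim}\label{cl:local}
Let $n_1=n_2=n$ and let the graph be $d$-regular. Theorem~\ref{thm:main} remains true with $A2$ replaced by \eqref{eq:local}, provided that $r=1$ or $d\geq\min\{n/2,\ 6C\mu_0r\sqrt n\}$.
\end{claim}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Throughout, the hypotheses of the theorem are in force, so $\alpha\leq\frac16$ and $\delta_d\leq\frac16$. We use the usual orthogonal projection onto the tangent space at $M$,
\begin{equation}\label{eq:pt}
\Pt(F)=UU^TF+(I-UU^T)FVV^T=F-(I-UU^T)F(I-VV^T).
\end{equation}

The first lemma is the form in which we use the spectral gap.
\begin{lemma}\label{lem:schur}
For $A\in\R^{n_1\times r}$ and $B\in\R^{n_2\times r}$, we have $\|E\circ(AB^T)\|\leq\|E\|\,\|A\|_{2,\infty}\|B\|_{2,\infty}$.
\end{lemma}

The second splits the theorem into two cases.
\begin{lemma}\label{lem:dichotomy}
If $r\geq2$, then $d>n_1/2$, and hence $p>\frac12$.
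\end{lemma}

Each case needs one estimate. The one for rank one is a weighted form of Hall's marriage condition.
\begin{lemma}\label{lem:apriori}
Let $p\geq\frac12$ and $t\geq0$. If $F=E\circ(tUV^T+\Pt(F))$, then $\|F\|\leq\frac7{13}t$.
\end{lemma}

\begin{lemma}\label{lem:hall}
Let $r=1$, write $U=u$ and $V=v$, and define probability measures by $\pi_u(I)=\sum_{i\in I}u_i^2$ and $\pi_v(J)=\sum_{j\in J}v_j^2$. If $\Omega$ misses $I\times J$, then $\pi_u(I)+\pi_v(J)\leq1$, with equality only if one of the two terms is zero.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:dichotomy}, $p\geq\frac12$ or $r=1$.

\medskip\noindent{\bf The case $p\geq\frac12$:}
Lemma~\ref{lem:apriori} with $t=0$ shows that the linear map $F\mapsto F-E\circ\Pt(F)$ on $\R^{n_1\times n_2}$ is injective, hence onto. So there is an $F$ with $F=E\circ(UV^T+\Pt(F))$, and the lemma with $t=1$ gives $\|F\|<1$.

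Let $M+Z$ be feasible with $Z\neq0$. Then $E\circ Z=Z$, since $Z$ vanishes on $\Omega$ and $E$ equals $1$ off $\Omega$. The matrix $W=Z-\Pt(Z)$ is nonzero, for otherwise $Z=E\circ\Pt(Z)$, against injectivity. Moreover $\ip FZ=\ip{UV^T+\Pt(F)}{Z}$, which rearranges to $\ip{UV^T}{Z}=\ip FW$.

Let $W=U'\Sigma'V'^T$ be a thin SVD. By \eqref{eq:pt}, $U^TU'=0$ and $V^TV'=0$, so $UV^T+U'V'^T$ has spectral norm one. Therefore
\[
\|M+Z\|_*\geq\ip{UV^T+U'V'^T}{M+Z}=\|M\|_*+\ip FW+\|W\|_*>\|M\|_*.
\]

\medskip\noindent{\bf The case $r=1$:}
Scale so that $M=uv^T$, and let $X$ be feasible with $\|X\|_*\leq1$. The SVD gives $X=AB^T$ with $\|A\|_F,\|B\|_F\leq1$. Let $i$ and $j$ range over the supports of $u$ and $v$, and put $a_i=A^i/u_i$ and $b_j=B^j/v_j$. Feasibility gives
\begin{equation}\label{eq:edge}
\ip{a_i}{b_j}=1\quad\text{for }(i,j)\in\Omega.
\end{equation}
For $\tau>0$, Cauchy--Schwarz shows that $\Omega$ misses $\{i:\|a_i\|^2\leq\tau\}\times\{j:\|b_j\|^{-2}>\tau\}$, where $0^{-2}=\infty$. By Lemma~\ref{lem:hall}, $\pi_v\{j:\|b_j\|^{-2}>\tau\}\leq\pi_u\{i:\|a_i\|^2>\tau\}$. Integrating over $\tau$ gives $\sum_jv_j^2\|b_j\|^{-2}\leq\sum_iu_i^2\|a_i\|^2$, and so
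\[
2\leq\sum_jv_j^2\big(\|b_j\|^{-2}+\|b_j\|^2\big)\leq\sum_iu_i^2\|a_i\|^2+\sum_jv_j^2\|b_j\|^2\leq\|A\|_F^2+\|B\|_F^2\leq2.
\]
Equality holds throughout. Hence the rows of $A$ and $B$ outside the supports vanish, and every $b_j$ is a unit vector. By symmetry so is every $a_i$. Now \eqref{eq:edge} says that $a_i=b_j$ for $(i,j)\in\Omega$.

Let $w$ be one of the $a_i$, and put $I=\{i:a_i=w\}$ and $J=\{j:b_j=w\}$. Then $\Omega$ misses both $I^c\times J$ and $I\times J^c$. Lemma~\ref{lem:hall} for the first pair gives $\pi_v(J)\leq\pi_u(I)$, that is, $\pi_u(I)+\pi_v(J^c)\geq1$. Since $\pi_u(I)>0$, the lemma for the second pair gives $\pi_v(J^c)=0$. Thus $\pi_v(J)=\pi_u(I)=1$, so $A=uw^T$, $B=vw^T$ and $X=uv^T=M$.
\end{proof}

\section{Conclusions}
The universal recovery theorem of Bhojanapalli and Jain holds with its original constants, and its proof needs neither an iteration nor an approximate certificate. The proof also shows that, beyond rank one, assumption $A2$ confines the theorem to dense sampling. One can ask for a stronger theorem in which $A2$ is imposed only on the neighborhoods in the graph. Claim~\ref{cl:local} gives this in rank one and for degrees at least of order $\mu_0r\sqrt n$. We do not know whether degree $O(\mu_0^2r^2)$ suffices for that stronger statement in every rank.

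\appendix

\section{Proof of Claim~\ref{cl:gap}}
\begin{proof}
Take $x_j=G_{1j}/\sqrt n$. Then $Z_{ij}=G_{1j}/n$, and $H=\frac nd\Po(Z)$ has entries $G_{ij}G_{1j}/d$. For this $M$, the entry $\Pt(H)_{1j}$ is the mean of column $j$ of $H$, plus the mean of row $1$, minus the overall mean. These means are $G_{1j}/n$, $1/n$ and $d/n^2$. Hence $\tilde Z_{1j}=-(1-d/n)/n$.
\end{proof}

\section{Proof of Claim~\ref{cl:local}}
\begin{proof}
The cases $r=1$ and $p=d/n\geq\frac12$ of Section~\ref{sec:proof} use $A2$ only through \eqref{eq:local}. So let $p<\frac12$ and $d\geq6C\mu_0r\sqrt n$, which gives $\alpha\leq\sqrt p/6$. We change one bound in the proof of Lemma~\ref{lem:apriori} below. By \eqref{eq:local},
\[
U^TD_j^2U=I+\Big(\frac1p-2\Big)\frac1p\sum_kG_{kj}U^k(U^k)^T\preceq\kappa^2I,\qquad\kappa=\sqrt{\frac7{6p}},
\]
and likewise for $V$. Using $\|U^TD_j\|\leq\kappa$ in place of $\|D_j\|\leq1$ turns \eqref{eq:c} into $5c\leq t+6\kappa s$. Since $\alpha\leq\frac16$ and $\alpha\kappa\leq\frac15$, \eqref{eq:s} gives $s\leq\frac7{30}t+(\frac16+\frac{12}{25})s$, so $s\leq\frac7{10}t$. The first case of the proof of Theorem~\ref{thm:main} now applies unchanged.
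\end{proof}

\section{Proofs of the lemmas of Section~\ref{sec:proof}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:schur}]
For unit vectors $x$ and $y$, Cauchy--Schwarz gives
\[
x^T\big(E\circ(AB^T)\big)y=\sum_k(x\circ A_k)^TE(y\circ B_k)\leq\|E\|\Big(\sum_ix_i^2\|A^i\|^2\Big)^{1/2}\Big(\sum_jy_j^2\|B^j\|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Suppose $d\leq n_1/2$, and let $x,y$ be orthonormal vectors in the column space of $U$. Let $S$ be the larger of $\{k:x_k^2\geq y_k^2\}$ and its complement. As $|S|\geq d$, \eqref{eq:A2} puts both $\sum_Sx_k^2$ and $\sum_Sy_k^2$ within $\frac16$ of $|S|/n_1$. The numbers $x_k^2-y_k^2$ sum to zero, so
\[
\sum_k|x_k^2-y_k^2|=2\Big|\sum_{k\in S}(x_k^2-y_k^2)\Big|\leq\frac23.
\]
The same bound for the pair $(x\pm y)/\sqrt2$ reads $\sum_k2|x_ky_k|\leq\frac23$. Summing $x_k^2+y_k^2\leq|x_k^2-y_k^2|+2|x_ky_k|$ over $k$ gives $2\leq\frac43$, a contradiction. Finally, $p\geq d/n_1$.
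\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Put $s=\|F\|$ and $c=\max\{\|FV\|_{2,\infty}/\rho_1,\ \|F^TU\|_{2,\infty}/\rho_2\}$. By \eqref{eq:pt},
\[
F=E\circ(UX^T+YV^T),\qquad X=tV+F^TU,\qquad Y=(I-UU^T)FV.
\]
Here $\|Y\|\leq s$. Since $Y=FV-U(U^TFV)$, assumption $A1$ gives $\|Y\|_{2,\infty}\leq(c+s)\rho_1$, as well as $\|X\|_{2,\infty}\leq(t+c)\rho_2$. So by Lemma~\ref{lem:schur},
\begin{equation}\label{eq:s}
s\leq\alpha(t+2c+s).
\end{equation}
Let $D_j$ be the diagonal matrix formed from column $j$ of $E$. Then
\[
(F^TU)^j=U^TF_j=(U^TD_jU)X^j+U^TD_jYV^j.
\]
We have $\|U^TD_jU\|\leq\frac16$ by \eqref{eq:local}, and $\|D_j\|\leq1$ because $p\geq\frac12$. So this vector has norm at most $(\frac16(t+c)+s)\rho_2$. Transposing the equation for $F$ exchanges the roles of $U$ and $V$, and gives the same bound for $(FV)^i$ with $\rho_1$ in place of $\rho_2$. Thus
\begin{equation}\label{eq:c}
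c\leq\tfrac16(t+c)+s.
\end{equation}
As $\alpha\leq\frac16$, we get $5s\leq t+2c$ and $5c\leq t+6s$. Hence $25s\leq7t+12s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hall}]
Suppose $\pi_u(I)+\pi_v(J)\geq1$, where by symmetry $\pi_u(I)\leq\pi_v(J)$. It suffices to show that $\pi_u(I)=0$. Put $a=\pi_u(I)$ and $b=\pi_v(J^c)$, so that $b\leq a$ and $b\leq\frac12$. Let $x$ be $u$ restricted to $I$, and $y$ be $v$ restricted to $J^c$. Every edge at $I$ ends in $J^c$, so
\[
\frac56a\stackrel{\zeta_1}{\leq}\frac1p\sum_{i\in I}\sum_jG_{ij}u_i^2v_j^2=ab-x^T\big(E\circ(uv^T)\big)y\stackrel{\zeta_2}{\leq}ab+\frac16\sqrt{ab}\leq\frac23a,
\]
where $\zeta_1$ uses \eqref{eq:local} and $\zeta_2$ uses Lemma~\ref{lem:schur}. Hence $a=0$.
\end{proof}

\end{document}
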